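\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Price Tiers in Optimal Auctions\\ for Flexible Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many different prices above the reserve are paid in the optimal auction of Navabi and Nayyar, where each of $N$ consumers wants one good from one of $k$ nested sets. For some bids the number is $N/2$. We show that its expectation is $O(N^{1/3})$ for every supply and demand profile, provided valuations are i.i.d., independent of flexibility, and have a monotone hazard rate. Under the same assumption, the worst case for arbitrary flexibility sets is $\Theta(\min\{k,d^{2/3}N^{1/3}\})$, where $d$ is the size of the largest induced matching between consumers and goods. Consequently, in any class of markets closed under deleting and duplicating consumers and goods, the worst case is bounded, of order $N^{1/3}$, or of order $N$. For nested sets with equal supplies and exchangeable demands, we show that prices are distributed as if a separate uniform-price auction were held on each cycle of a random permutation of the flexibility levels. This gives exact formulas for the expected number of prices and for the optimal revenue.
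\end{abstract}

\begin{IEEEkeywords}
Optimal auction, flexible demand, price dispersion, matroids, random permutations.
\end{IEEEkeywords}

\section{Introduction}

A seller with identical goods and statistically identical unit-demand buyers can, under standard assumptions, maximize revenue with a single clearing price. This changes when buyers differ in which goods they can use. Some groups of goods are then contested more than others, and the market splits into segments that clear at different prices. The segments depend on the bids, so their number is not known before the auction is run.

Navabi and Nayyar \cite{NN} derived the optimal auction for consumers who each want one good from a private \emph{flexibility set}, when the possible sets form a chain
\begin{equation}\label{eq:nested}
\mathcal B_1\subset\mathcal B_2\subset\cdots\subset\mathcal B_k .
\end{equation}
Their auction computes one threshold for each flexibility level. They observe that, with i.i.d.\ valuations independent of flexibility, the resulting $k$ prices decrease weakly with the level \cite[Remark~6]{NN}.

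In this paper we ask how many of these prices are actually different. The answer tells us whether a seller who recognizes very fine distinctions in flexibility ends up charging nearly personal prices. It also controls how far a single bid can move a price.

Call the winners who pay a common price above the reserve a \emph{tier}. For $N$ consumers with i.i.d.\ valuations that are independent of flexibility and have a monotone hazard rate, we prove the following.
\begin{enumerate}
\item With nested sets the expected number of tiers is $O(N^{1/3})$, whatever $k$, the supply and the demand. With $k$ arbitrary sets the tight worst-case order is $\min\{k,d^{2/3}N^{1/3}\}$, where $d$ is the \emph{breadth} defined below (Theorem~\ref{thm:main}).
\item A class of markets closed under deletion and duplication has one of only three worst-case growth rates: $1$, $N^{1/3}$ or $N$. Every class with the middle rate contains all nested markets (Theorem~\ref{thm:three}).
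\item If the sets are nested, each level adds equally many goods, and demand is exchangeable across levels, then the market splits like the cycles of a uniform random permutation. The expected number of tiers is at most $1+\ln k$ (Theorem~\ref{thm:cycles} and Corollary~\ref{cor:balanced}).
\end{enumerate}
The common distribution is needed for the cube root. For nested sets and level-dependent distributions with bounded support, bounded density and monotone hazard rate, the worst-case expected number of distinct thresholds has order $\sqrt N$ (Theorem~\ref{thm:sqrt}).

\subsection{Examples of Flexibility with Small Breadth}\label{sec:exbreadth}
The \emph{breadth} $d$ of a market is the size of the largest group of consumers in which each member accepts a good that no other member accepts. Equivalently, it is the size of the largest induced matching between consumers and goods. The flexibility sets are nested exactly when $d=1$. This covers the delivery deadlines and minimum bandwidths discussed in \cite{NN}. If a seller has $a$ delivery sites, and each consumer has one site and one deadline, then $d\le a$.

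For an example far from nested, let goods be delivery slots in $[0,1]$, and let each consumer accept the slots in an interval of length at least $1/a$. There may be arbitrarily many pairwise incomparable sets. However, among three intervals with a common point, one is covered by the other two. The intervals of a group as above therefore have total length at most $2$, and $d\le 2a$.

\subsection{Comparison with Prior Literature}
We are not aware of an earlier bound on the number of tiers beyond the immediate ones, $k$ and $N/2$. The related work falls into four groups.

\emph{1. Auctions with ordered requirements:} The model of \cite{NN} has been extended to costly supply \cite{NN2} and stochastic supply \cite{NN3}. The FedEx problem \cite{FGKK} treats a single buyer with a private deadline, and \cite{SSW} bounds the number of options that buyer must be offered. We count the prices that competing buyers pay in one run of the auction.

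\emph{2. Prices in random markets:} Hassidim and Romm \cite{HR} prove an approximate law of one price when all match values are i.i.d. Kanoria, Saban and Sethuraman \cite{KSS} bound the size of the core for a fixed number of types. Hsu et al.\ \cite{Hsu} use learning theory to study how Walrasian prices generalize, with bounds that depend on the number of goods. Our cube-root bound counts exactly equal prices and is uniform in the numbers of types and goods. The closest setting is that of Janson and Sorkin \cite{JS}, who study the mean and variance of the total Vickrey--Clarke--Groves (VCG) payment in a matroid with i.i.d.\ costs. We borrow their view of bids as arrival times.

\emph{3. Monotone estimation:} The nested case is a close relative of isotonic regression. Cube-root step counts are known for monotone density estimation \cite{Gro} and for Gaussian regression with a bounded monotone mean \cite{MW}. Meyer and Woodroofe \cite{MW} relate steps to estimation error through Stein's identity, and our Lemmas~\ref{lem:stein} and~\ref{lem:var} are auction counterparts of that idea. Those results concern a fixed linear order. In our general setting there is no such order, and even in the nested case we impose no monotonicity on the ratio of supply to demand.

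\emph{4. Fluctuation theory:} The link between convex minorants and cycles of permutations goes back to Sparre Andersen \cite{SA} and to Bohnenblust and Spitzer \cite{Spi}. Brunk \cite{Bru} extended it beyond arithmetic means. Theorem~\ref{thm:cycles} adapts this argument. Its contribution is to show that the winners and payments of the optimal auction have this structure.

\subsection{Organization}
Section~\ref{sec:form} states the model. Section~\ref{sec:char} characterizes tiers and relates their number to price fluctuations. Section~\ref{sec:main} gives the bounds for arbitrary flexibility sets, and Section~\ref{sec:nested} gives further results for nested sets. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notations}
We write $X+i$ for $X\cup\{i\}$, $X-i$ for $X\setminus\{i\}$, and $x^+$ for $\max(x,0)$. The letters $c,C$ denote positive absolute constants whose values may change from line to line. A family of sets \emph{shatters} $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. The family's \emph{VC dimension} is the largest size of a shattered set.

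\section{Problem Formulation}\label{sec:form}
A \emph{market} consists of a finite set of goods, consumers $\mathcal N=\{1,\dots,N\}$, and a nonempty set of goods $\phi_i$ for each consumer $i$. Consumer $i$ obtains value $\theta_i$ from receiving one good in $\phi_i$. We write $\phi(X)=\bigcup_{i\in X}\phi_i$.

A set of consumers is \emph{independent} if its members can be given distinct acceptable goods. The independent sets form a matroid \cite{Oxley}, whose rank function is given by the K\"onig--Ore formula
\begin{equation}\label{eq:rank}
r(X)=\min_{A\subseteq X}\big(|X\setminus A|+|\phi(A)|\big).
\end{equation}
The closure of $X$ is $\cl(X)=\{i:r(X+i)=r(X)\}$.

In a nested market \eqref{eq:nested}, $\mathcal C_l$ denotes the set of consumers with flexibility set $\mathcal B_l$, and $\mathcal C_{\le j}=\mathcal C_1\cup\dots\cup\mathcal C_j$. We put $\mathcal B_0=\emptyset$ and $m_l=|\mathcal B_l\setminus\mathcal B_{l-1}|\ge1$.

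\subsection{The Mechanism}
Consumer $i$'s virtual valuation is
\[
w_i=\theta_i-\frac{1-F_i(\theta_i)}{f_i(\theta_i)},
\]
where $F_i$ and $f_i$ are the distribution function and density of $\theta_i$ given $\phi_i$. We take the $w_i$ to be distinct, which holds almost surely in all the models below.

The auction of \cite{NN} serves the independent set with the largest total virtual valuation. Thus it examines the consumers with $w_i>0$ in decreasing order of $w_i$, and accepts each one that is not in the closure of its predecessors. A winner's \emph{threshold} is the infimum of the virtual valuations with which it would still win. It pays the valuation corresponding to its threshold. This description applies to arbitrary flexibility sets. We study
\[
K:=\text{number of distinct positive thresholds of winners}.
\]

\subsection{Key Assumption}
\begin{assum}\label{as:iid}
The valuations are i.i.d.\ and independent of the flexibility sets. Their distribution $F$ has a continuous positive density $f$ on $[\theta^{min},\theta^{max}]\subset[0,\infty)$ and a non-decreasing hazard rate $f/(1-F)$. The virtual valuation at $\theta^{min}$ is negative.
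\end{assum}

Under Assumption~\ref{as:iid} the virtual valuation is strictly increasing and vanishes at a reserve price $\rho$. The mechanism is then the VCG auction with reserve $\rho$ on every good, so truthful reporting of $(\theta_i,\phi_i)$ is a dominant strategy. It maximizes revenue for arbitrary flexibility sets, since it coincides with Myerson's optimal auction \cite{Mye} for known sets. In this case $K$ is the number of tiers, and the winners pay $K$ or $K+1$ distinct prices.

The hazard rate is at most $1/\rho$ below $\rho$. Hence
\begin{equation}\label{eq:q}
q:=1-F(\rho)\ge 1/e .
\end{equation}
Except in Section~\ref{sec:balanced}, the flexibility sets are held fixed and expectations are over valuations. Our upper bounds extend to random sets by conditioning.

\subsection{Examples}\label{sec:examples}
\begin{enumerate}[1.]
\item Let $k=2$ and $m_1=m_2=1$. If the virtual valuations are $\{9,7\}$ in $\mathcal C_1$ and $\{8,2\}$ in $\mathcal C_2$, the two winners have thresholds $7$ and $2$. If the groups exchange levels, both winners have threshold $7$.
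\item Give each of $k$ levels one good and two consumers. If all virtual valuations are positive and decrease from level to level, each level clears separately. Then $K=k=N/2$, so nestedness alone does not keep $K$ small.
\item Take $N/2$ goods, each wanted by its own pair of consumers. Under Assumption~\ref{as:iid}, $\E K=q^2N/2$. So random valuations alone do not keep $K$ small either.
\end{enumerate}

\section{Characterization of Price Tiers}\label{sec:char}
\subsection{Congested Sets}
For $X\subseteq\mathcal N$ define
\[
\cyc(X)=\{i\in X:i\in\cl(X-i)\},\quad Z(X)=\cl(\cyc(X)).
\]
The set $\cyc(X)$ is the union of the circuits (minimal dependent sets) in $X$. We call $Z(X)$ the \emph{congested set} of $X$. In matroid theory such sets are called cyclic flats. Both $\cyc(X)$ and $Z(X)$ increase with $X$, and $Z(X)\subseteq\cl(X)$.

\begin{lemma}\label{lem:Z}
Let $X\subseteq\mathcal N$.
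\begin{enumerate}[(a)]
\item For $i\notin X$, we have $i\in Z(X+i)$ if and only if $i\in\cl(X)$.
\item For $i\notin X$, we have $Z(X+i)\ne Z(X)$ if and only if $i\in\cl(X)\setminus Z(X)$.
\item If an independent set $W$ contains a basis of $X$, then $|W\cap Z(X)|=r(Z(X))$.
\item $Z(X)=\{j:\phi_j\subseteq G(X)\}$, where $G(X)=\phi(\cyc(X))$. The family of all congested sets has VC dimension at most the breadth $d$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:comb}. \end{proof}

Let $X(z)=\{i:w_i\ge z\}$. The congested sets of the $X(z)$ determine the outcome of the auction.

\begin{lemma}\label{lem:tiers}
Consumer $i$ wins if and only if $w_i>0$ and $i\notin Z(X(w_i))$. A winner's threshold is the largest $z>0$ with $i\in Z(X(z))$, or $0$ if there is no such $z$. Moreover, $K$ is the number of times $Z(X(z))$ changes as $z$ decreases through $(0,\infty)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:comb}. \end{proof}

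For nested sets, congestion can be read from the excess demands that appear in \cite[Lemmas~6 and~7]{NN}.

\begin{lemma}\label{lem:nested}
In a nested market let
\[
e_j(X)=\sum_{l=1}^j\big(|X\cap\mathcal C_l|-m_l\big),\qquad 0\le j\le k,
\]
and let $j(X)$ be the smallest index that maximizes $e_j(X)$. Then $Z(X)=\mathcal C_{\le j(X)}$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:comb}. \end{proof}

\subsection{Tiers and Price Fluctuations}
Under Assumption~\ref{as:iid}, the quantiles $U_i=1-F(\theta_i)$ are independent and uniform on $(0,1)$. We regard $U_i$ as an arrival time, so high bids arrive first. The proof of the main theorem also requires that some consumers may be present from the start. Fix disjoint sets $Y,V\subseteq\mathcal N$ and put
\[
X_t=Y\cup\{i\in V:U_i\le t\},\qquad 0\le t\le1 .
\]
Let $\kappa(Y,V)$ be the expected number of changes of $Z(X_t)$ during $(0,1)$. For $i\in V$ define
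\begin{align*}
T_i&=\min\{t:i\in\cl(X_t-i)\},\\
P_i&=\min\{t:i\in Z(X_t)\},\\
S_i&=\min\{t:i\in Z(X_t-i)\},
\end{align*}
with $\min\emptyset=1$. Then $T_i\le S_i$, and the pair $(T_i,S_i)$ is independent of $U_i$.

The auction corresponds to $Y=\emptyset$ and $V=\mathcal N$. Consumer $i$ faces the price whose quantile is $\min(T_i,q)$. Any winner with the same flexibility set as $i$ pays the price whose quantile is $\min(P_i,q)$. By Lemma~\ref{lem:tiers}, $K$ counts the changes before time $q$, so
\begin{equation}\label{eq:Kkappa}
\E K\le\kappa(\emptyset,\mathcal N).
\end{equation}

\begin{lemma}\label{lem:stein}
$P_i$ is the median of $T_i,U_i,S_i$, and
\begin{equation}\label{eq:impact}
\kappa(Y,V)=\sum_{i\in V}\E[S_i-T_i].
\end{equation}
The expected number of changes during an interval $I\subseteq(0,1)$ equals
\begin{equation}\label{eq:stein}
\int_I\frac{1}{t(1-t)}\,\E\Big[\sum_{i\in V}\big(\ind{U_i\le t}-t\big)\ind{P_i\le t}\Big]dt .
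\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:prob}. \end{proof}

As consumer $i$ varies its bid, $P_i$ ranges from $T_i$ to $S_i$. So \eqref{eq:impact} says that, apart from the reserve, the expected number of tiers equals the total influence of consumers on their own prices. The same quantity bounds the variance of prices.

\begin{lemma}\label{lem:var}
With $x_i=\E T_i$,
\[
\sum_{i\in V}\Var T_i\le\kappa(Y,V),\quad
\sum_{i\in V}\E(P_i-x_i)^2\le4\kappa(Y,V).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:prob}. \end{proof}

\section{The Expected Number of Tiers}\label{sec:main}
By \eqref{eq:stein}, many tiers require the congested set to be strongly correlated with the noise in the arrivals. By Lemma~\ref{lem:var}, the number of tiers limits how far that set strays from the fixed set $\{i:x_i\le t\}$. We combine these facts using a bound of a type familiar from weighted empirical processes \cite{Alex}.

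\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a family of subsets of $\{1,\dots,L\}$ with VC dimension at most $d$, where $d\ge1$. Let $\zeta_1,\dots,\zeta_L$ be independent, with mean zero and $|\zeta_i|\le1$. Every random member $A$ of $\mathcal A$, however it depends on the $\zeta_i$, satisfies
\[
\E\sum_{i\in A}\zeta_i\le C\sqrt d\,L^{1/6}\,(\E|A|)^{1/3}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:vc}. \end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:iid} hold.
\begin{enumerate}[(i)]
\item In every market with $N$ consumers, at most $k$ distinct flexibility sets and breadth at most $d$,
\[
\E K\le\kappa(\emptyset,\mathcal N)\le C\min\{k,\,d^{2/3}N^{1/3}\}.
\]
In particular, $\E K\le CN^{1/3}$ in every nested market.
\item For all integers $d,k,N$ with $1\le d\le\min\{k,N/2\}$, there is a market of breadth $d$, with at most $N$ consumers and at most $k$ distinct flexibility sets, in which
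\[
\E K\ge c\min\{k,\,d^{2/3}N^{1/3}\}.
\]
\end{enumerate}
Neither the constants nor the markets in (ii) depend on $F$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

Lemmas~\ref{lem:stein} and~\ref{lem:var} now show that, on average over consumers, prices in a market of small breadth are predictable and hard to move. This holds even if no two consumers share a flexibility set.

\begin{corollary}\label{cor:impact}
Under Assumption~\ref{as:iid}, in a market of breadth $d$ with $Y=\emptyset$ and $V=\mathcal N$,
\[
\frac1N\sum_i\Var T_i\le\frac1N\sum_i\E[S_i-T_i]\le C\Big(\frac dN\Big)^{2/3}.
\]
\end{corollary}

\begin{remark}
The proof of the bound $Cd^{2/3}N^{1/3}$ uses the flexibility sets only through the VC bound in Lemma~\ref{lem:Z}(d). It therefore applies to any matroid whose cyclic flats have VC dimension at most $d$, where $d\ge1$.
\end{remark}

We next classify the possible growth rates. Call a class of markets \emph{closed} if it is preserved by renaming, deleting and duplicating consumers and goods. A duplicate consumer has the same flexibility set as the original, and a duplicate good is accepted by the same consumers. A consumer left with no acceptable good is deleted. For fixed $a$, each example in Section~\ref{sec:exbreadth} defines a closed class, if several goods may share a slot.

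Two markets with consumers and goods $\{1,\dots,h\}$ play a special role. The \emph{disjoint market} $\mathsf D_h$ has $\phi_i=\{i\}$, and the \emph{chain market} $\mathsf H_h$ has $\phi_i=\{1,\dots,i\}$.

\begin{theorem}\label{thm:three}
Let Assumption~\ref{as:iid} hold. For a nonempty closed class, let $g(N)$ be the supremum of $\E K$ over its markets with at most $N$ consumers.
\begin{enumerate}[(i)]
\item If the class contains every $\mathsf D_h$, then $g(N)=\Theta(N)$.
\item If it omits some $\mathsf D_h$ but contains every $\mathsf H_h$, then $g(N)=\Theta(N^{1/3})$.
\item Otherwise $K$ is bounded over all its markets and all bids.
\end{enumerate}
The implied constants depend only on the class.
\end{theorem}
\begin{proof} See Appendix~\ref{app:three}. \end{proof}

\section{Tiers under Nested Flexibility}\label{sec:nested}
\subsection{Decomposition into Uniform-Price Auctions}
A \emph{layer} is a nonempty set of goods together with a set of consumers and their virtual valuations. An ordering of $k$ disjoint layers defines a nested market: the consumers of the $j$th layer accept the goods of the first $j$ layers. Every nested market arises in this way.

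For a set $\Lambda$ of layers with $m(\Lambda)$ goods in total, the \emph{pooled auction} on $\Lambda$ treats those goods as identical and sells them to the consumers of $\Lambda$. Its threshold is the $(m(\Lambda)+1)$th largest positive virtual valuation in $\Lambda$, or $0$ if there is none. The consumers above this threshold win. Under Assumption~\ref{as:iid} it is the usual uniform-price auction with reserve $\rho$.

\begin{theorem}\label{thm:cycles}
Fix $k$ layers with distinct virtual valuations. There is a bijection from the permutations $\pi$ of the layers to the orderings of the layers with the following property. In the nested market assigned to $\pi$, the auction has the same winners and thresholds as separate pooled auctions on the cycles of $\pi$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cycles}. \end{proof}

In Example~1 of Section~\ref{sec:examples}, the first ordering corresponds to two fixed points and the second to a $2$-cycle.

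\subsection{Balanced Markets}\label{sec:balanced}
We now let the flexibility levels be random. Call a nested market \emph{balanced} if $m_1=\dots=m_k=m$ and the vector $(|\mathcal C_1|,\dots,|\mathcal C_k|)$ is exchangeable. Equal class sizes are one example, and independent uniform levels are another.

\begin{corollary}\label{cor:balanced}
Consider a balanced market under Assumption~\ref{as:iid}. Let $R_l$ be the expected revenue of the pooled auction on the first $l$ layers. Let $\alpha_l$ be the probability that more than $lm$ consumers in these layers have valuations above $\rho$. Then the optimal expected revenue $R$ and the number of tiers satisfy
\begin{equation}\label{eq:exact}
R=\sum_{l=1}^k\frac{R_l}{l},\qquad \E K=\sum_{l=1}^k\frac{\alpha_l}{l}\le1+\ln k .
\end{equation}
Conditional on every level having more than $m$ consumers above $\rho$, if this event has positive probability, $K$ is distributed as the number of cycles of a uniform permutation of $k$ elements. In particular, all winners then pay the same price with probability exactly $1/k$.
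\end{corollary}
\begin{proof}
The multisets of valuations in the layers are exchangeable. Reordering the layers uniformly at random therefore preserves the joint law of the revenue, $K$ and the conditioning event. By Theorem~\ref{thm:cycles}, we may instead draw a uniform permutation, independently of the layers, and run pooled auctions on its cycles. The expected number of cycles of length $l$ is $1/l$. Each has expected revenue $R_l$ and has a positive threshold with probability $\alpha_l$. Positive thresholds of different cycles are distinct, since they are virtual valuations of different consumers. On the conditioning event, every cycle has a positive threshold.
\end{proof}

\begin{remark}
Fix $m$ and $n$ with $nq>m$. Let $N=kn$, with equal class sizes or independent uniform levels. By Chernoff's bound, $1-\alpha_l$ decays exponentially in $l$, uniformly in $k$. Hence $\E K=\ln k+O(1)$ as $k\to\infty$.
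\end{remark}

\subsection{Valuations That Depend on Flexibility}
The general model of \cite{NN} lets the distribution of a valuation depend on the consumer and its level. Equal thresholds may then give unequal payments, but $K$ still counts the segments into which competition splits the market. Its worst-case order changes.

\begin{theorem}\label{thm:sqrt}
Consider a nested market with independent valuations. Suppose each valuation has a non-decreasing hazard rate and a continuous positive density, bounded by $\bar f$, on a subinterval of $[0,\bar\theta]$. Then
\[
\E K\le C\sqrt{\bar\theta\bar fN}.
\]
For infinitely many $N$ there is such a market, with commonly known levels, uniform valuations and $\bar\theta\bar f=2$, in which $\E K\ge c\sqrt N$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sqrt}. \end{proof}

\section{Conclusion}\label{sec:concl}
We studied the number of prices charged by the optimal auction for flexible consumers. Under Assumption~\ref{as:iid}, we determined its worst-case expectation up to a constant factor in terms of the number of consumers, the number of flexibility sets and their breadth. Nested flexibility gives the rate $N^{1/3}$, which is the only rate between bounded and linear that a closed class can have. For balanced nested markets we obtained exact formulas from the cycles of a random permutation.

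We have not determined the best constant in Theorem~\ref{thm:main}. It would also be interesting to know whether the same three rates are the only ones for minor-closed classes of matroids, and what happens when consumers demand several goods.

\appendices
\section{Proofs of Lemmas \ref{lem:Z}--\ref{lem:nested}}\label{app:comb}
\emph{Lemma \ref{lem:Z}:} (a) If $i\in\cl(X)$, then $i\in\cyc(X+i)\subseteq Z(X+i)$. Otherwise $i$ lies in no circuit of $X+i$. Then $Z(X+i)=Z(X)\subseteq\cl(X)$, and this set does not contain $i$.

(b) We have just seen that there is no change if $i\notin\cl(X)$. By (a), there is a change if $i\in\cl(X)\setminus Z(X)$. Suppose finally that $i\in Z(X)$, and let $j\in X\setminus\cyc(X)$. Since $\cyc(X)\subseteq X-j$, we have $i\in\cl(X-j)$. Hence $\cl(X-j+i)=\cl(X-j)$, which does not contain $j$. It follows that $\cyc(X+i)\subseteq\cyc(X)+i\subseteq Z(X)$, and there is no change.

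(c) The elements of $X\setminus\cyc(X)$ lie in no circuit of $X$, so
\[
r(X)=r(\cyc(X))+|X\setminus\cyc(X)|.
\]
A basis of $X$ thus has at least $r(\cyc(X))=r(Z(X))$ elements in $Z(X)$. An independent set cannot have more.

(d) Apply \eqref{eq:rank} to $D=\cyc(X)$. If a minimizer $A$ omitted some $j\in D$, the same $A$ would give $r(D-j)\le r(D)-1$. This is impossible because $j$ lies in a circuit of $D$. Therefore $r(D)=|G(X)|$. If $\phi_j\subseteq G(X)$, then $r(D+j)\le|G(X)|$, so $j\in Z(X)$. If not, a maximum matching of $D$ extends to $j$, so $j\notin Z(X)$.

Now let $A$ be shattered by the congested sets. For each $i\in A$, some $G(X)$ contains $\phi(A-i)$ but not $\phi_i$. Thus each member of $A$ accepts a good that no other member accepts, and $|A|\le d$.

\medskip
\emph{Lemma \ref{lem:tiers}:} With virtual valuation $z>0$, different from those of the others, consumer $i$ would win exactly when $i\notin\cl(X(z)-i)$. For $z\le w_i$, Lemma~\ref{lem:Z}(a) shows that this is equivalent to $i\notin Z(X(z))$. This proves the first two claims. It also shows that every positive threshold is a point at which $Z(X(z))$ changes.

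Conversely, suppose $Z(X(z))$ grows at some $z>0$. Its rank grows too, since congested sets equal their closures. The set of winners contains a basis of $X(z')$ for every $z'>0$. By Lemma~\ref{lem:Z}(c), some winner enters the congested set at $z$. That winner has threshold $z$.

\medskip
\emph{Lemma \ref{lem:nested}:} Formula \eqref{eq:rank} gives $r(X)=|X|-\max_je_j(X)$. Removing $i\in X\cap\mathcal C_l$ lowers $e_j$ by one for $j\ge l$ and leaves the other $e_j$ unchanged. Hence $r(X-i)=r(X)$ exactly when all maximizers are at least $l$. So $\cyc(X)=X\cap\mathcal C_{\le j}$, where $j=j(X)$. If $j\ge1$, then $e_j(X)>e_{j-1}(X)$, and $X$ meets $\mathcal C_j$. In all cases $G(X)=\mathcal B_j$, and Lemma~\ref{lem:Z}(d) completes the proof.

\section{Proofs of Lemmas \ref{lem:stein} and \ref{lem:var}}\label{app:prob}
\emph{Lemma \ref{lem:stein}:} Let $t<1$. If $U_i>t$, then $X_t=X_t-i$, so $P_i\le t$ exactly when $S_i\le t$. If $U_i\le t$, Lemma~\ref{lem:Z}(a) shows that $P_i\le t$ exactly when $T_i\le t$. Thus $P_i$ is the stated median. Since $U_i$ is independent of $(T_i,S_i)$,
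\begin{align}
&\E\big[(\ind{U_i\le t}-t)\ind{P_i\le t}\big]\notag\\
&\qquad=t(1-t)\Prob(T_i\le t)-(1-t)t\,\Prob(S_i\le t)\notag\\
&\qquad=t(1-t)\Prob(T_i\le t<S_i).\label{eq:cov}
\end{align}
By Lemma~\ref{lem:Z}(b), the arrival of $i$ causes a change exactly when $T_i\le U_i<S_i$. The expected number of changes in $I$ is therefore $\int_I\sum_i\Prob(T_i\le t<S_i)\,dt$. Taking $I=(0,1)$ gives \eqref{eq:impact}, and \eqref{eq:cov} gives \eqref{eq:stein}.

\medskip
\emph{Lemma \ref{lem:var}:} Put $y_i=\ind{U_i<T_i}$, so that $\E y_i=x_i$. Fix a basis $W_0$ of $Y$. The set $W=W_0\cup\{i\in V:y_i=1\}$ is its greedy extension in order of arrival. Hence $W$ is independent and contains a basis of every $X_t$.

For every fixed $A\subseteq\mathcal N$, taking expectations in $|W\cap A|\le r(A)$ gives the deterministic inequality
\[
|W_0\cap A|+\sum_{i\in A\cap V}x_i\le r(A).
\]
Apply it to the realized set $A=Z(X_t)$, for which $r(A)=|W\cap A|$ by Lemma~\ref{lem:Z}(c). For every $t<1$ we get
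\[
\sum_{i\in V}(y_i-x_i)\ind{P_i\le t}\ge0 .
\]
Integrating over $t$ gives $\sum_i(y_i-x_i)(1-P_i)\ge0$. Also $\sum_iy_i=r(Y\cup V)-r(Y)$ is constant, so it equals $\sum_ix_i$. Since $y_iP_i=y_iT_i$ and $P_i\le S_i$,
\[
\sum_iy_iT_i\le\sum_ix_iP_i\le\sum_ix_iS_i .
\]
Take expectations, using $\E[y_iT_i]=\E T_i^2$, and subtract $\sum_ix_i^2$. By \eqref{eq:impact},
\[
\sum_i\Var T_i\le\sum_ix_i\E[S_i-T_i]\le\kappa(Y,V).
\]
Finally, $0\le P_i-T_i\le S_i-T_i\le1$. Hence $(P_i-x_i)^2\le2(T_i-x_i)^2+2(S_i-T_i)$, which gives the second bound.

\section{Proof of Lemma \ref{lem:vc}}\label{app:vc}
We use two published results.
\begin{enumerate}
\item Haussler's packing bound \cite{Hau}: for $0<\epsilon\le1$, a subfamily of $\mathcal A$ whose members differ pairwise in at least $\epsilon L$ elements has at most $e(d+1)(2e/\epsilon)^d$ members.
\item The chaining bound \cite[Corollary~2.2.5]{VW}: if a process on a finite metric space of diameter $D$ has sub-Gaussian increments with respect to the metric, then the $L^2$ norm of its largest increment is at most $C\int_0^D\sqrt{\log(1+\mathcal P(u))}\,du$. Here $\mathcal P(u)$ is the packing number at distance $u$.
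\end{enumerate}
Write $\zeta(A)=\sum_{i\in A}\zeta_i$. By Hoeffding's inequality, this process has sub-Gaussian increments for the metric $|A\triangle A'|^{1/2}$. For $0<u\le\sqrt L$, the packing numbers of $\mathcal A\cup\{\emptyset\}$ satisfy
\[
\log(1+\mathcal P(u))\le Cd\log(eL/u^2)\le Cd\,(L/u^2)^{1/6}.
\]
For real $n\in[1,L]$, let $\Psi_n$ be the maximum of $|\zeta(A')|$ over $A'\in\mathcal A\cup\{\emptyset\}$ with $|A'|\le n$. These sets have diameter at most $2\sqrt n$, and $\mathcal P$ is non-increasing. Therefore
\[
\|\Psi_n\|_2\le C\sqrt d\int_0^{\sqrt n}\Big(\frac L{u^2}\Big)^{1/12}du\le C\sqrt d\,L^{1/12}n^{5/12}.
\]
Let $\Psi=\sum_n\Psi_n/(n/2)^{1/3}$, where the sum is over $n=L,L/2,L/4,\dots$ with $n\ge1$. Then $\zeta(A')\le\Psi|A'|^{1/3}$ for every $A'\in\mathcal A$, and
\[
\|\Psi\|_2\le C\sqrt d\,L^{1/12}\sum_nn^{1/12}\le C\sqrt d\,L^{1/6}.
\]
The Cauchy--Schwarz and Jensen inequalities now give $\E\zeta(A)\le\|\Psi\|_2(\E|A|)^{1/3}$.

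\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Upper bound:} The first inequality is \eqref{eq:Kkappa}. By Lemma~\ref{lem:Z}(d), consumers with the same flexibility set enter the congested set together, so there are at most $k$ changes.

For the other bound, choose disjoint $Y$ and $V\ne\emptyset$ to maximize $\kappa(Y,V)/|V|^{1/3}$ among the finitely many such pairs. Write $n=|V|$, $\kappa=\kappa(Y,V)$ and $\beta=\kappa/n^{1/3}$. It suffices to show that $\beta\le Cd^{2/3}$. We may assume $\kappa>0$.

\emph{Step 1: Early and late changes.} Condition on the set $V'=\{i\in V:U_i\le1/64\}$. Its members arrive in uniformly random order, so the expected number of changes they cause is $\kappa(Y,V')\le\beta|V'|^{1/3}$. By Jensen's inequality, the unconditional expectation is at most $\beta(n/64)^{1/3}=\kappa/4$.

Similarly, given $V''=\{i\in V:U_i>63/64\}$, the expected number of changes caused by its members is $\kappa(Y\cup(V\setminus V''),V'')$. This also has expectation at most $\kappa/4$.

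The interval $(1/64,63/64]$ therefore contains at least $\kappa/2$ changes in expectation. Let $h(t)$ denote the expectation inside the integral \eqref{eq:stein}. It is non-negative by \eqref{eq:cov}, so
\begin{equation}\label{eq:central}
\kappa\le C\int_0^1h(t)\,dt .
\end{equation}

\emph{Step 2: Centering.} For $0<t<1$ define
\[
A(t)=\big(Z(X_t)\cap V\big)\,\triangle\,\{i\in V:x_i\le t\}.
\]
Let $\zeta_i(t)=\ind{U_i\le t}-t$ if $x_i>t$, and let $\zeta_i(t)$ be the negative of this otherwise. For fixed $t$ these variables are independent, have mean zero and are bounded by one. Subtracting the deterministic quantity $\ind{x_i\le t}$ from $\ind{P_i\le t}$ does not change the expectation in \eqref{eq:stein}. Hence
\[
h(t)=\E\sum_{i\in A(t)}\zeta_i(t).
\]
Consumer $i$ belongs to $A(t)$ precisely for $t$ between $x_i$ and $P_i$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:margin}
\E\int_0^1\!\sum_{i\in A(t)}|x_i-t|\,dt=\frac12\sum_i\E(P_i-x_i)^2\le2\kappa .
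\end{equation}

\emph{Step 3: Splitting by distance from $t$.} Put $\delta_s=2^s\sqrt{\kappa/n}$ for $s\ge0$. Partition $V$ into the deterministic sets
\begin{align*}
V_0(t)&=\{i:|x_i-t|<\delta_0\},\\
V_s(t)&=\{i:\delta_s/2\le|x_i-t|<\delta_s\},\qquad s\ge1,
\end{align*}
and let $A_s(t)=A(t)\cap V_s(t)$. For every $s\ge0$,
\begin{equation}\label{eq:shell}
\int_0^1|V_s(t)|\,dt\le2n\delta_s,\quad \int_0^1\E|A_s(t)|\,dt\le\frac{4\kappa}{\delta_s}.
\end{equation}
The first bound follows from the definition. The second follows from \eqref{eq:margin} when $s\ge1$, and from the first when $s=0$, because $n\delta_0=\kappa/\delta_0$.

Restricting a family to a fixed set does not increase its VC dimension. Neither does taking symmetric differences with a fixed set. By Lemma~\ref{lem:Z}(d), we may thus apply Lemma~\ref{lem:vc} to each $A_s(t)$. H\"older's inequality and \eqref{eq:shell} then give
\begin{align*}
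\int_0^1h(t)\,dt&\le C\sqrt d\sum_{s\ge0}\int_0^1|V_s(t)|^{1/6}\big(\E|A_s(t)|\big)^{1/3}dt\\
&\le C\sqrt d\,n^{1/6}\kappa^{1/3}\sum_{s\ge0}\delta_s^{-1/6}\\
&\le C\sqrt d\,(n\kappa)^{1/4}.
\end{align*}
With \eqref{eq:central}, this yields $\kappa^{3/4}\le C\sqrt d\,n^{1/4}$. Hence $\beta\le Cd^{2/3}$.

\medskip
\emph{Lower bound:} Consider a nested market with $L$ levels, in which $|\mathcal C_l|=320L^2$ and $m_l=40L(L+l)$. It has $320L^3$ consumers. Take $Y=\emptyset$ and $V=\mathcal N$. For $1\le j\le L$ put
\[
t_j=\frac{L+j+1/2}{8L}\le\frac5{16}<q,
\]
where the last inequality is from \eqref{eq:q}. The variable $|X_{t_j}\cap\mathcal C_l|-m_l$ has mean $40L(j-l+\frac12)$ and variance at most $80L^2$. By Chebyshev's inequality, the probability that for some $l$ it is zero or has the opposite sign to its mean is at most
\[
\sum_{u\in\mathbb Z}\frac{1}{20(u+1/2)^2}=\frac{\pi^2}{20}<\frac12 .
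\]
Outside this event, Lemma~\ref{lem:nested} gives $Z(X_{t_j})=\mathcal C_{\le j}$. The sets $\mathcal C_{\le j}$ are distinct and nonempty, while $Z(X_0)=\emptyset$. Each one that occurs thus requires its own change before time $q$. Hence $\E K\ge L/2$.

Now put $N'=\lfloor N/d\rfloor\ge2$ and $k'=\lfloor k/d\rfloor\ge1$. If $N'\ge320$, use the market above with $L=\min\{k',\lfloor(N'/320)^{1/3}\rfloor\}$. Otherwise use one good and two consumers, for which $\E K=q^2\ge e^{-2}$. In both cases $\E K\ge c\min\{k',(N')^{1/3}\}$. The union of $d$ disjoint copies has breadth $d$, at most $N$ consumers and at most $k$ flexibility sets. Positive thresholds in different copies are almost surely distinct, so the tier counts add. This proves (ii).

\section{Proof of Theorem \ref{thm:three}}\label{app:three}
(i) Duplicate every consumer of $\mathsf D_{\lfloor N/2\rfloor}$. This gives $\E K\ge e^{-2}\lfloor N/2\rfloor$, while $K\le N$ always.

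(ii) A market of breadth at least $h$ can be reduced to $\mathsf D_h$ by deletions. The class therefore has bounded breadth, and Theorem~\ref{thm:main}(i) gives the upper bound. Every nested market arises from a chain market by duplications and deletions. Theorem~\ref{thm:main}(ii), with $d=1$ and $k=N$, gives the lower bound.

(iii) Choose $h$ such that the class omits both $\mathsf D_h$ and $\mathsf H_h$. We use a standard Ramsey argument for unavoidable submatrices (compare \cite{DOOV}). Suppose an auction in the class has $K$ tiers. By Lemmas~\ref{lem:Z}(d) and~\ref{lem:tiers}, the sets $G(X(z))$ include a strictly increasing chain $G_0\subset G_1\subset\dots\subset G_K$.

For $1\le l\le K$ choose a good $g_l\in G_l\setminus G_{l-1}$. Since $G_l$ is a union of flexibility sets, there is a consumer $i_l$ with $g_l\in\phi_{i_l}\subseteq G_l$. For $l<l'$ we have $g_{l'}\notin\phi_{i_l}$, so these consumers are distinct. Color the pair $l<l'$ according to whether $g_l\in\phi_{i_{l'}}$. The consumers and goods indexed by a monochromatic set of size $h$ would form $\mathsf H_h$ or $\mathsf D_h$. Hence $K$ is smaller than the Ramsey number $R(h,h)$.

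\section{Proof of Theorem \ref{thm:cycles}}\label{app:cycles}
Add consumers with negative virtual valuations until every layer has more consumers than goods, keeping all virtual valuations distinct. This changes none of the auctions. For a nonempty set $\Lambda$ of layers, let $p(\Lambda)$ be its $(m(\Lambda)+1)$th largest virtual valuation. The pooled threshold is $p(\Lambda)^+$, and disjoint sets have different values of $p$.

For a layer $\lambda$, let $a_\lambda(z)$ be the number of its consumers with $w_i\ge z$, minus the number of its goods. This is non-increasing in $z$, and
\begin{equation}\label{eq:one}
\sum_{\lambda\in\Lambda}a_\lambda(p(\Lambda))=1,\quad \sum_{\lambda\in\Lambda}a_\lambda(z)\le0\ \text{ for }z>p(\Lambda).
\end{equation}
Call an ordering of $\Lambda$ a \emph{block} if the sum of $a_\lambda(p(\Lambda))$ over every nonempty suffix is positive. By \eqref{eq:one}, the sum over every proper prefix is then at most zero.

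Raney's cycle lemma \cite{Raney} states that an integer sequence with sum $1$ has exactly one cyclic shift whose partial sums are all positive. Applied to reversed sequences, it shows that each cycle of $\pi$ can be written as a block in exactly one way. We assign to $\pi$ the ordering obtained by concatenating these blocks in decreasing order of $p$.

Consider the resulting nested market and any real $z$. In a block with $p(\Lambda)\ge z$, every nonempty suffix has a positive sum of $a_\lambda(z)$. In a block with $p(\Lambda)<z$, every prefix, including the whole block, has sum at most zero. Let $j$ be the position at which the blocks of the first kind end. Then $e_l(X(z))<e_j(X(z))$ for $l<j$, and $e_l(X(z))\le e_j(X(z))$ for $l>j$. Thus $j(X(z))=j$, and Lemma~\ref{lem:nested} gives
\begin{equation}\label{eq:blocks}
Z(X(z))=\{\text{consumers in blocks }\Lambda\text{ with }p(\Lambda)\ge z\}.
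\end{equation}

The ends of the blocks are exactly the positive values taken by $j(X(z))$. The ordering therefore determines the blocks, and hence $\pi$. So the assignment is an injection between two sets of size $k!$, and it is a bijection. By \eqref{eq:blocks} and Lemma~\ref{lem:tiers}, a consumer in block $\Lambda$ wins exactly when $w_i>p(\Lambda)^+$, and its threshold is then $p(\Lambda)^+$. This is the outcome of the pooled auction on $\Lambda$.

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
\emph{Upper bound:} The hazard rate condition makes $w_i-\theta_i$ non-decreasing in $\theta_i$. So $\theta_i$ is a $1$-Lipschitz function of $w_i$, and $w_i$ has a density bounded by $\bar f$. Also $w_i\le\bar\theta$. Put $\gamma=\bar\theta\bar f\ge1$.

By Lemma~\ref{lem:Z}(a) and (b), a consumer whose arrival changes the congested set belongs to the new set but not to the old one. By Lemmas~\ref{lem:tiers} and~\ref{lem:nested}, there are therefore $K$ consumers with strictly increasing levels and decreasing positive virtual valuations. A given set of $l$ consumers has this property with probability at most $\gamma^l/l!$. The usual first-moment bound for monotone subsequences \cite{Ham} gives
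\[
\Prob(K\ge l)\le\binom Nl\frac{\gamma^l}{l!}\le\Big(\frac{e^2\gamma N}{l^2}\Big)^l .
\]
This is at most $4^{-l}$ for $l\ge2e\sqrt{\gamma N}$. Summing over $l$ proves the bound.

\medskip
\emph{Lower bound:} Take $L\ge2$ levels, each with one good and $40L$ consumers, so that $N=40L^2$. Let the valuations at level $l$ be uniform on $[0,b_l]$, where $b_l=2-l/L$. We may take $\bar\theta=2$ and $\bar f=1$. The virtual valuations at level $l$ are uniform on $[-b_l,b_l]$.

For $1\le j\le L$ put $z_j=b_j-1/L>0$. Almost surely $X(z_j)$ contains no consumer of level above $j$. For $l\le j$, the number $D=|X(z_j)\cap\mathcal C_l|$ is binomial with mean $\mu\ge10(j+1-l)$, and
\[
\Prob(D\le1)\le2\,\E\,2^{-D}\le2e^{-\mu/2}.
\]
These probabilities sum to at most $2\sum_{u\ge1}e^{-5u}<1/2$. By Lemma~\ref{lem:nested}, $Z(X(z_j))=\mathcal C_{\le j}$ with probability at least $1/2$. Lemma~\ref{lem:tiers} then gives $\E K\ge L/2$.

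\begin{thebibliography}{99}
\bibitem{NN} S.~Navabi and A.~Nayyar, ``Optimal auction design for flexible consumers,'' arXiv:1607.02526, 2016.
\bibitem{NN2} S.~Navabi and A.~Nayyar, ``Optimal mechanism design with flexible consumers and costly supply,'' arXiv:1710.09466, 2017.
\bibitem{NN3} S.~Navabi and A.~Nayyar, ``Optimal dynamic mechanism design with stochastic supply and flexible consumers,'' arXiv:2007.03007, 2020.
\bibitem{FGKK} A.~Fiat, K.~Goldner, A.~R. Karlin, and E.~Koutsoupias, ``The FedEx problem,'' in \emph{Proc. ACM Conference on Economics and Computation}, 2016.
\bibitem{SSW} R.~R. Saxena, A.~Schvartzman, and S.~M. Weinberg, ``The menu complexity of `one-and-a-half-dimensional' mechanism design,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2018.
\bibitem{HR} A.~Hassidim and A.~Romm, ``An approximate law of one price in random assignment games,'' in \emph{Proc. ACM Conference on Economics and Computation}, 2015.
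\bibitem{KSS} Y.~Kanoria, D.~Saban, and J.~Sethuraman, ``The size of the core in assignment markets,'' arXiv:1407.2576, 2014.
\bibitem{Hsu} J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth, and R.~Vohra, ``Do prices coordinate markets?'' arXiv:1511.00925, 2015.
\bibitem{JS} S.~Janson and G.~B. Sorkin, ``VCG auction mechanism cost expectations and variances,'' arXiv:1310.1777, 2013.
\bibitem{Gro} P.~Groeneboom, ``Vertices of the least concave majorant of Brownian motion with parabolic drift,'' \emph{Electronic Journal of Probability}, vol.~16, 2011.
\bibitem{MW} M.~Meyer and M.~Woodroofe, ``On the degrees of freedom in shape-restricted regression,'' \emph{Annals of Statistics}, vol.~28, no.~4, pp. 1083--1104, 2000.
\bibitem{SA} E.~Sparre Andersen, ``On the fluctuations of sums of random variables II,'' \emph{Mathematica Scandinavica}, vol.~2, 1954.
\bibitem{Spi} F.~Spitzer, ``A combinatorial lemma and its application to probability theory,'' \emph{Transactions of the American Mathematical Society}, vol.~82, pp. 323--339, 1956.
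\bibitem{Bru} H.~D. Brunk, ``A generalization of Spitzer's combinatorial lemma,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, vol.~2, pp. 395--405, 1964.
\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.
\bibitem{Mye} R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp. 58--73, 1981.
\bibitem{Alex} K.~S. Alexander, ``Rates of growth and sample moduli for weighted empirical processes indexed by sets,'' \emph{Probability Theory and Related Fields}, vol.~75, pp. 379--423, 1987.
\bibitem{Hau} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~69, pp. 217--232, 1995.
\bibitem{VW} A.~W. van~der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
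\bibitem{DOOV} G.~Ding, B.~Oporowski, J.~Oxley, and D.~Vertigan, ``Unavoidable minors of large 3-connected binary matroids,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~66, pp. 334--360, 1996.
\bibitem{Raney} G.~N. Raney, ``Functional composition patterns and power series reversion,'' \emph{Transactions of the American Mathematical Society}, vol.~94, pp. 441--451, 1960.
\bibitem{Ham} J.~M. Hammersley, ``A few seedlings of research,'' in \emph{Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 1972, pp. 345--394.
\end{thebibliography}
\end{document}
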